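\documentclass[letterpaper, 10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{\LARGE \bf A Short Proof of the Stabilization of Linear Negative Imaginary Systems by Hybrid Integrator-Gain Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Shi, Nikooienejad, Petersen and Moheimani. It states that every minimal, strictly proper, linear negative imaginary plant with no pole at the origin can be asymptotically stabilized by hybrid integrator-gain systems (HIGS) connected in parallel. We replace the invariance principle, the analysis of persistent modes and the tuning of the integrator frequencies by one integral estimate, obtained by splitting a time interval at the first zero of each output. The proof yields global exponential stability for all positive integrator frequencies, provided that the gains satisfy the usual DC gain condition. For single-input single-output plants in the same class, the estimate also yields global asymptotic stability for a cascade of two HIGS with positive frequencies and DC loop gain less than one.
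\end{abstract}

\section{INTRODUCTION}
Negative imaginary (NI) systems theory originates in the work of Lanzon and Petersen \cite{LP08,PL10} on flexible structures whose inputs are forces and whose outputs are the colocated positions. The class of NI systems includes undamped structures \cite{XPL10}. Static position feedback cannot bring such a structure to rest, so the controller has to supply the damping.

The hybrid integrator-gain system (HIGS) of Deenen et al.\ \cite{DHHN17} is a nonlinear element which can do this. It integrates its input for as long as its input-output pair can remain in a given sector, and otherwise acts as a gain. Shi, Nikooienejad, Petersen and Moheimani used a HIGS to stabilize single-input single-output (SISO) NI plants in \cite{SNPM22}. Their main result in \cite[Theorem 4]{SNPM23} is that every minimal, strictly proper, multiple-input multiple-output (MIMO) linear NI plant is asymptotically stabilized by some multi-HIGS; i.e., by some parallel connection of HIGS. Here and below, the definition of an NI system excludes poles at the origin.

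The proof in \cite{SNPM23} begins with five auxiliary results on the nonlinear NI property of HIGS and its equality case. These provide a nonincreasing quadratic function $W$, and the difficulty is to show that $W$ tends to zero. For this purpose, \cite{SNPM23} applies LaSalle's invariance principle to the discontinuous closed loop. It examines which channels can remain in which mode, separates cases according to whether their inputs shrink, grow or stay constant, and takes the integrator frequencies small enough to force a switch. The same method is used for HIGS-based resonant controllers in \cite{SP24a}. The discrete-time results \cite{SP24b,SDPM26} rely on the fact that a step without dissipation leaves the controller state unchanged. This fails in continuous time, where a HIGS in the gain mode dissipates nothing while its state moves.

In this paper, we keep the function $W$ and replace the convergence argument. Let $z$ be the amount by which the HIGS output falls short of the output of a pure gain. The decrease of $W$ bounds the integral of $\|z\|^2$. Now split a time interval at the first zero of a plant output. Before the zero, this output has one sign, so the integral of its absolute value can be read from the state equation. At the zero, the corresponding HIGS state vanishes, and from then on Gr\"onwall's inequality bounds the integral in terms of $z$ alone. It follows that $W$ loses a fixed fraction of its value on every interval of a suitable fixed length. No invariance principle or compactness argument is needed, and the two modes enter only through two pointwise inequalities. The conclusion is also stronger than that of \cite{SNPM23}: under the same DC gain condition, \emph{every} choice of positive frequencies gives global \emph{exponential} stability.

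The function $W$, the DC gain condition and the factorization (\ref{eq:F}) below are taken from \cite{SNPM22,SNPM23}, and we verify all the properties of them that we use. Deducing exponential decay from the energy lost on a fixed interval is a classical method for damped linear systems (see, e.g., Haraux \cite{Har89}), and our use of an observer gain is standard. The contribution of this paper is the estimate at the first zero, which makes that method applicable to HIGS. The only result that we quote from NI systems theory is the NI lemma of \cite{XPL10}, which concerns the linear plant alone.

The remaining sections are arranged as follows. Section \ref{sec:prelim} fixes the models. Sections \ref{sec:single} and \ref{sec:multi}, together with two short proofs in the Appendix, establish the main theorem. Section \ref{sec:cascade} applies the same estimate to a cascade of two HIGS. Section \ref{sec:example} gives an example, and Section \ref{sec:conclusion} contains concluding remarks.

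Notation: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The transpose and conjugate transpose of $A$ are $A^\top$ and $A^*$. Inequalities between Hermitian matrices refer to definiteness. Integrals are with respect to time, and $L^p$ stands for $L^p(0,\infty)$. Relations involving time derivatives are understood to hold almost everywhere.

\section{PRELIMINARIES}\label{sec:prelim}
\subsection{Hybrid Integrator-Gain Systems}
A HIGS \cite{DHHN17} with gain $k>0$ and integrator frequency $\omega\geq 0$ has a scalar input $e$ and a scalar state $u$, which is also its output. These satisfy the sector constraint
\begin{equation}\label{eq:sector}
eu\geq u^2/k
\end{equation}
and the equations
\begin{equation}\label{eq:HIGS}
\mathcal H:\begin{cases}
u=ke, & \text{if } (e,u,\dot e)\in\mathcal F_2,\\
\dot u=\omega e, & \text{otherwise},
\end{cases}
\end{equation}
where
\begin{equation*}
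\mathcal F_2=\{(e,u,\dot e)\in\mathbb R^3 \mid u=ke \text{ and } \omega e^2>ke\dot e\}.
\end{equation*}
The two lines of (\ref{eq:HIGS}) are called the gain mode and the integrator mode, respectively.

Solutions are locally absolutely continuous functions on $[0,\infty)$ which satisfy (\ref{eq:sector}) at all times and the system equations at almost all times. No restriction is placed on the switching times. As in \cite{SNPM23}, our subject is stability, and our statements apply to every solution. For the separate question of existence, see \cite{DSE21,HT23}.

We will use the fact that an absolutely continuous function $f$ satisfies $\dot f=0$ almost everywhere on $\{f=0\}$. Indeed, zeros with a nonzero derivative are isolated, and hence countable.

\subsection{Negative Imaginary Systems}
Consider the plant
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
with $x\in\mathbb R^n$, $u,y\in\mathbb R^N$ and $G(s)=C(sI-A)^{-1}B$.

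\begin{definition}(NI Systems)\cite{XPL10}
The plant (\ref{eq:plant}) is NI if:

1. $G(s)$ has no pole at the origin or in $\operatorname{Re}s>0$;

2. $j(G(j\nu)-G(j\nu)^*)\geq0$ whenever $\nu>0$ and $j\nu$ is not a pole;

3. every pole $j\nu$ with $\nu>0$ is simple, and the residue of $jG(s)$ there is Hermitian and positive semidefinite.
\end{definition}

\begin{lemma}(NI Lemma)\cite{XPL10}\label{lem:NI}
If (\ref{eq:plant}) is minimal and NI, then $A$ is nonsingular and there is a real matrix $Y=Y^\top>0$ with
\begin{equation}\label{eq:NI}
AY+YA^\top\leq0,\qquad B=-AYC^\top.
\end{equation}
\end{lemma}

\section{A SINGLE HIGS}\label{sec:single}
In this section, we record the properties of a HIGS on which the main theorem depends.

\begin{lemma}\label{lem:HIGS}
Consider a solution of (\ref{eq:sector})--(\ref{eq:HIGS}) and let $z=ke-u$. Then $uz\geq0$, so that $|u|+|z|=k|e|$. Moreover,
\begin{align}
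z\dot u&\geq\frac{\omega}{k}z^2,\label{eq:loss}\\
\frac{d}{dt}|u|&\leq\omega|e|.\label{eq:rate}
\end{align}
\end{lemma}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

Inequality (\ref{eq:loss}) is a quantitative form of the nonlinear NI property found in \cite{SNPM22}, which amounts to $z\dot u\geq0$. Inequality (\ref{eq:rate}) says that $|u|$ never grows faster than it would in the integrator mode.

\section{MULTI-HIGS}\label{sec:multi}
In this section, we state the integral estimate and deduce the main theorem from it.

\subsection{Description of the Closed Loop}
A multi-HIGS consists of $N$ HIGS with gains $k_i$ and frequencies $\omega_i$. It is connected to (\ref{eq:plant}) in positive feedback, so that the $i$-th HIGS has input $y_i$ and output $u_i$. The closed-loop state is $(x,u)$. Let
\begin{equation*}
K=\operatorname{diag}\{k_1,\dots,k_N\},\quad z=Ky-u,\quad F=A+BKC.
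\end{equation*}
Then the state equation of the plant reads
\begin{equation}\label{eq:loop}
\dot x=Fx-Bz.
\end{equation}

\subsection{An Integral Estimate}
\begin{lemma}\label{lem:key}
Suppose that $(A,C)$ is observable, $K>0$ is diagonal and $F$ is nonsingular. Let $(x,u)$ be a locally absolutely continuous solution of (\ref{eq:plant}) such that, for some $a>0$ and all $i$,
\begin{equation}\label{eq:hyp}
|u_i|\leq k_i|y_i|,\qquad \frac{d}{dt}|u_i|\leq ak_i|y_i|.
\end{equation}
Then on every time interval $J=[t,t+T]$,
\begin{equation}\label{eq:key}
\int_J\|x\|\leq c\Big(\max_J\|x\|+e^{aT}\int_J\|z\|\Big),
\end{equation}
where $c>0$ depends only on $A$, $B$, $C$ and $K$.
\end{lemma}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

The point of (\ref{eq:key}) is that the coefficient of $\max_J\|x\|$ does not grow with $T$.

\subsection{Stability of the Interconnection}
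\begin{theorem}\label{thm:main}
Consider a minimal NI plant (\ref{eq:plant}) in positive feedback with a multi-HIGS such that
\begin{equation}\label{eq:DC}
K^{-1}-G(0)>0
\end{equation}
and $\omega_i>0$ for all $i$. Then the closed loop is globally exponentially stable; i.e., there exist $M,\lambda>0$ such that every solution satisfies
\begin{equation*}
\|(x(t),u(t))\|\leq Me^{-\lambda t}\|(x(0),u(0))\|,\qquad t\geq0.
\end{equation*}
In particular, since (\ref{eq:DC}) holds for $K=kI$ with small $k>0$, every minimal NI plant (\ref{eq:plant}) is asymptotically stabilized by some multi-HIGS.
\end{theorem}
\begin{IEEEproof}
Take $Y$ from Lemma \ref{lem:NI}, so that $G(0)=-CA^{-1}B=CYC^\top$, and let
\begin{equation}\label{eq:W}
W=\tfrac12x^\top Y^{-1}x-u^\top Cx+\tfrac12u^\top K^{-1}u.
\end{equation}
By (\ref{eq:DC}) and Schur complements, $W$ is positive definite and $Y^{-1}-C^\top KC>0$. Hence
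\begin{equation}\label{eq:F}
F=AY(Y^{-1}-C^\top KC)
\end{equation}
is nonsingular. By Lemma \ref{lem:HIGS}, (\ref{eq:hyp}) holds with $a=\max_i\omega_i/k_i$, so Lemma \ref{lem:key} applies. Also, since $\|u\|\leq\|KCx\|$, there are constants $\alpha,\beta>0$ such that $\alpha\|x\|\leq\sqrt W\leq\beta\|x\|$ along all solutions.

The gradients of $W$ with respect to $x$ and $u$ are $v=Y^{-1}x-C^\top u$ and $-K^{-1}z$. By (\ref{eq:NI}), we have $\dot x=AYv$ and
\begin{equation}\label{eq:Wdot}
\dot W=v^\top AYv-z^\top K^{-1}\dot u\leq-z^\top K^{-1}\dot u.
\end{equation}
Therefore (\ref{eq:loss}) gives
\begin{equation}\label{eq:diss}
\dot W\leq-\mu\|z\|^2,\qquad \mu=\min_i\omega_i/k_i^2>0.
\end{equation}

Write $W(t)$ for the value of $W$ along a solution. Since it is nonincreasing, (\ref{eq:key}) implies
\begin{equation*}
\frac{T}{\beta}\sqrt{W(t+T)}\leq\frac{c}{\alpha}\sqrt{W(t)}+ce^{aT}\int_t^{t+T}\|z\|.
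\end{equation*}
With $T=2\beta c/\alpha$ and $b=\alpha e^{aT}/2$, this becomes
\begin{equation}\label{eq:half}
\sqrt{W(t+T)}\leq\tfrac12\sqrt{W(t)}+b\int_t^{t+T}\|z\|.
\end{equation}
Squaring, and using the Cauchy--Schwarz inequality and (\ref{eq:diss}), we obtain
\begin{equation*}
W(t+T)\leq\tfrac12W(t)+\gamma\big(W(t)-W(t+T)\big),
\end{equation*}
where $\gamma=2b^2T/\mu$. Thus $W(t+T)\leq\rho W(t)$ with $\rho=(\gamma+\frac12)/(\gamma+1)<1$, and so $W(t)\leq\rho^{\lfloor t/T\rfloor}W(0)$. The theorem follows because $W$ is a positive definite quadratic form and $T$ and $\rho$ do not depend on the solution.
\end{IEEEproof}

\begin{remark}
The last sentence of Theorem \ref{thm:main} is \cite[Theorem 4]{SNPM23}, and its case $N=1$ is \cite[Theorem 2]{SNPM23}. In the experiment reported in \cite{SNPM23}, the gains are chosen to satisfy (\ref{eq:DC}) and the frequencies are tuned for performance. Theorem \ref{thm:main} shows that, for a minimal NI plant (\ref{eq:plant}), such tuning preserves stability as long as the frequencies are positive.
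\end{remark}

\section{THE CASCADE OF TWO HIGS}\label{sec:cascade}
In this section, we show that Lemma \ref{lem:key} also gives the other stability result of \cite{SNPM23}. Nothing here is needed for Theorem \ref{thm:main}.

\subsection{Description of the Closed Loop}
Let $N=1$. A HIGS $\mathcal H_1$ with parameters $k_1,\omega_1$ has input $y$ and output $w$. A HIGS $\mathcal H_2$ with parameters $k_2,\omega_2$ has input $w$, and its output $u$ drives the plant. The closed-loop state is $(x,w,u)$. The existence of stabilizing parameters is \cite[Theorem 6]{SNPM23}, whose proof takes small frequencies satisfying $k_2\omega_1\leq k_1\omega_2$. Neither restriction is needed below.

\subsection{Stability of the Interconnection}
\begin{theorem}\label{thm:cascade}
Consider a minimal SISO NI plant (\ref{eq:plant}) in positive feedback with the cascade of $\mathcal H_1$ and $\mathcal H_2$. If $k_1k_2G(0)<1$ and $\omega_1,\omega_2>0$, then the closed loop is globally asymptotically stable; i.e., the origin is Lyapunov stable and every solution converges to it.
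\end{theorem}
\begin{IEEEproof}
Define $z$, $F$ and $W$ as before, with $K=k_1k_2$. Let $z_1=k_1y-w$ and $z_2=k_2w-u$, so that $z=k_2z_1+z_2$. By Lemma \ref{lem:HIGS}, each of $w,u,z_1,z_2$ is zero or has the sign of $y$. Moreover,
\begin{equation*}
|z|=k_2|z_1|+|z_2|,\quad |u|+|z_2|=k_2|w|\leq K|y|,
\end{equation*}
and $\frac{d}{dt}|u|\leq\omega_2|w|$. Thus (\ref{eq:hyp}) holds for the gain $K$, with $a=\omega_2/k_2$.

If $z_2\neq0$, then $\dot u=\omega_2w$. If $z_2=0$ and $z_1\neq0$, then $\dot u=k_2\dot w=k_2\omega_1y$. Otherwise $z=0$. Since (\ref{eq:Wdot}) uses only the plant equation, we obtain
\begin{equation*}
\dot W\leq-K^{-1}\min\{\omega_2,\,k_2\omega_1/k_1\}\,|zw|.
\end{equation*}
Together with $|w|\leq k_1|y|$, this proves Lyapunov stability. It also shows that each solution is bounded and has $zw\in L^1$.

As $z_2^2\leq k_2|zw|$, we have $z_2\in L^2$. Next, $\dot z_1$ equals either $0$ or $k_1\dot y-\omega_1y$, so it is bounded. By (\ref{eq:loss}) for $\mathcal H_1$ and $|z_1|\leq|z|/k_2$,
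\begin{equation*}
\frac{d}{dt}(wz_1^3)=z_1^3\dot w+3wz_1^2\dot z_1\geq\frac{\omega_1}{k_1}z_1^4-m|zw|,
\end{equation*}
where $m$ is a bound for $3|z_1\dot z_1|/k_2$. Since $wz_1^3$ is bounded, integration gives $z_1\in L^4$. H\"older's inequality now shows that $\int_t^{t+T}|z|\to0$ as $t\to\infty$, for each fixed $T$.

The only properties of the controller used to derive (\ref{eq:half}) were (\ref{eq:hyp}), (\ref{eq:DC}) and the monotonicity of $W$, so (\ref{eq:half}) holds here. Letting $t\to\infty$ in it, we find that $W_\infty=\lim W(t)$ satisfies $\sqrt{W_\infty}\leq\frac12\sqrt{W_\infty}$. Hence $W_\infty=0$, and $x$, $u$ and $w$ tend to zero.
\end{IEEEproof}

\section{ILLUSTRATIVE EXAMPLE: AN UNDAMPED OSCILLATOR}\label{sec:example}
The plant $\ddot y+y=u$ is NI, with $G(0)=1$. For the state $x=[\,y\ \ \dot y\,]^\top$, the conditions (\ref{eq:NI}) hold with $Y=I$, and $A+A^\top=0$. By Theorem \ref{thm:main}, every HIGS with $0<k<1$ and $\omega>0$ stabilizes this plant exponentially.

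The function $W$ need not decrease strictly. For $0\leq t<\pi/(2\sqrt{1-k})$, the signals $y=\cos(\sqrt{1-k}\,t)$ and $u=ky$ solve the closed-loop equations in the gain mode, and $W$ is constant by (\ref{eq:Wdot}). Along this motion, no energy is lost before the first zero of the output. This is why the proof works with a whole time interval and divides it at that zero.

Neither condition on the controller in Theorem \ref{thm:main} can be omitted. If $k=1$, then $y=u=\varepsilon$ is a solution for every constant $\varepsilon$. If $\omega=0$, then $y=\varepsilon\cos t$, $u=0$ is a solution.

\section{CONCLUSION AND FUTURE WORK}\label{sec:conclusion}
We have derived the multi-HIGS stabilization theorem from two pointwise inequalities and one integral estimate. For a minimal, strictly proper NI plant, the DC gain condition and positive integrator frequencies give global exponential stability with a multi-HIGS. In the SISO case, they give global asymptotic stability with a cascade of two HIGS.

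The decay rate in the proof of Theorem \ref{thm:main} can be computed from the system data, but the factor $e^{aT}$ may make it very conservative. Sharper rates, which could guide the choice of the frequencies, are a subject for future work.

\section*{APPENDIX}
\noindent\textbf{Proof of Lemma \ref{lem:HIGS}:}

\noindent The constraint (\ref{eq:sector}) says that $uz\geq0$, and we have $u+z=ke$. In the integrator mode,
\begin{equation*}
z\dot u=\frac{\omega}{k}z(u+z)\geq\frac{\omega}{k}z^2,\qquad \frac{d}{dt}|u|\leq|\dot u|=\omega|e|.
\end{equation*}
In the gain mode, $z=0$. This gives (\ref{eq:loss}), and also $\dot u=k\dot e$ almost everywhere in this mode. The condition $\omega e^2>ke\dot e$ forces $e\neq0$, and then $\frac{d}{dt}|u|=ke\dot e/|e|<\omega|e|$. \hfill{\small$\blacksquare$}

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:key}:}

\noindent Shift time so that $J=[0,T]$, and let $R$ denote the expression in parentheses in (\ref{eq:key}). The constants $c_1,c_2,c_3$ below depend only on $A$, $B$, $C$ and $K$. Fix $i$, and let $\tau$ be the first zero of $y_i$ in $J$, or $\tau=T$ if there is none.

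On $[0,\tau]$, the output $y_i$ does not change sign. Since $y=CF^{-1}(\dot x+Bz)$ by (\ref{eq:loop}),
\begin{align*}
\int_0^\tau|y_i|&=\Big|\int_0^\tau y_i\Big|\\
&\leq\Big\|CF^{-1}\Big(x(\tau)-x(0)+B\int_0^\tau z\Big)\Big\|\leq c_1R.
\end{align*}

If $\tau<T$, let $\varphi(t)=\int_\tau^tk_i|y_i|$. By (\ref{eq:hyp}), we have $u_i(\tau)=0$ and hence $|u_i|\leq a\varphi$ on $[\tau,T]$. Thus $\dot\varphi=|u_i+z_i|\leq a\varphi+|z_i|$, and Gr\"onwall's inequality gives
\begin{equation*}
k_i\int_\tau^T|y_i|=\varphi(T)\leq e^{aT}\int_\tau^T|z_i|\leq R.
\end{equation*}
Combining the two bounds and summing over $i$, we obtain $\int_J\|y\|\leq c_2R$.

By observability, we can fix $L$ such that $A-LC$ is Hurwitz. We have $\dot x=(A-LC)x+Ly+Bu$, where $\|u\|\leq\|Ky\|$. Since $\|e^{(A-LC)t}\|$ is integrable on $[0,\infty)$, the variation of constants formula gives
\begin{equation*}
\int_J\|x\|\leq c_3\Big(\|x(0)\|+\int_J\|y\|\Big)\leq c_3(1+c_2)R,
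\end{equation*}
which is (\ref{eq:key}). \hfill{\small$\blacksquare$}

\end{document}
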